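# I Know What You Never Bought: Phantom Products in Greedy Price Recovery from Uniformly Random Totals

Claude

*Autonomous unpublished manuscript*

Fleder and Shah recover a price list from transaction totals greedily: a total is declared a new price unless it is a sum of prices already found, each used at most $k$ times. We ask how many products this algorithm reports when there is no price list at all.

We answer the question for fixed $k$, exact matching, and a Poisson number, with mean $M$, of independent uniform totals from $\{1,\dots,W\}$. If $M=W^\alpha$ with $0<\alpha<1$ fixed and $W\to\infty$, then with high probability the number of reported products is

$$(1+o(1))\,\frac{3(k+1)}{4\pi^2k}\,\alpha(1-\alpha)^2\,\frac{\ln^3W}{\ln\ln W}.$$

With unlimited repeats the answer is known to have order $\ln^2W$. The excess comes from an *echo*. The symmetry of bounded subset sums forces the algorithm to repeat its first cluster of phantom prices at geometrically increasing price levels, and we prove that every repetition has asymptotically the size of the original. The echoes are caused by the greedy rule: a best choice of prices among the totals needs asymptotically only one cluster.

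**Keywords:** Subset Sums; Random Greedy Algorithms; False Discovery; Transactions Data

## 1 INTRODUCTION

Fleder and Shah [7] infer a vendor's prices from transaction totals alone. Their model is $y=Ap+\eta$, with baskets $A$, prices $p$ and noise $\eta$. If every product is sometimes bought alone and distinct baskets have well-separated costs, their algorithm finds the correct number of products. In their experiments, inferred prices that match nothing in a catalogue are read as evidence of unadvertised products.

The algorithm, however, returns a price list for every input. That list explains all the totals, and each of its products appears to have been bought alone. To interpret such an output, one would like to know what happens when the totals have no structure.

One might expect an initial burst of false prices, which ends once their sums cover an interval. After that, a few prices per doubling of the range would suffice. We show that the algorithm behaves differently: the entire burst recurs, again and again.

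| Result | Totals | Repeats | Products reported |
|---|---|---|---|
| Fleder, Shah [7] | From $N$ separated prices, each bought alone | Bounded | $N$ |
| Bogart, Morales [4] | Random | Unlimited | $O(L^3)$ in expectation |
| Kravitz, Morales, Schildkraut [9] | Random | Unlimited | $\Theta(L^2)$ |
| This work | Random | At most $k$ | $\sim c_kL^2\ln M/(2\ln L)$ |

Table 1. Comparison with earlier work. The last three rows assume exact matching and $M=W^\alpha$. The quantities $L$ and $c_k$ are defined in Eq. (1).

### 1.1 Problem Statement

Fix an integer $k\ge1$. Draw a Poisson number, with mean $M$, of independent uniform totals from $\{1,\dots,W\}$. Let $\hat N$ be the number of prices reported by the algorithm of [7] with exact matching. Put

$$L=\ln\frac WM,\qquad c_k=\frac{3(k+1)}{2\pi^2k},\qquad g=c_kL^2,\qquad \rho=\frac{\ln M}{2\ln L}.\tag{1}$$

We wish to find $\hat N$ and the locations of the reported prices.

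### 1.2 Contributions

**The number of phantom products.** Suppose that $M\le W^{1-a}$ for a fixed $a>0$. We show that $\hat N\sim\rho g$ when $\rho\to\infty$. When $\rho$ has a finite non-integer limit $\rho_0>1$, the count follows a staircase: $\hat N\sim\lfloor\rho_0\rfloor g$.

**Their locations.** In these regimes almost all reported prices lie in narrow clusters of about $g$ prices each. The reason for one echo is simple. Subset sums are symmetric about half of their maximum, so a window that they miss has a mirror image that they also miss. The algorithm reports nearly every total in the mirror window, but these prices cover almost none of it, so the window is reflected again. The main work is to show that it survives on the order of $L/\ln L$ reflections with almost no loss.

**The cost of greed.** In the same regimes, about $g$ suitably chosen totals explain all the others, and asymptotically fewer do not. The algorithm therefore exceeds the optimum by a factor asymptotic to the number of clusters.

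### 1.3 Related Work

A greedy rule of the same kind is used in finite-alphabet source separation; see Behr and Munk [1]. Those guarantees, like the ones in [7], assume that a true weight vector exists.

With unlimited repeats, the output is the minimal generating set of a random numerical semigroup, in the model of De Loera, O'Neill and Wilburne [5]. Following [4], Kravitz, Morales and Schildkraut [9] showed that this set has size of order $L^2$, and that the last gap occurs after order $L^2$ mean spacings. Bitonti and Kravitz [3] studied the gap set in every dimension. The order $L^2$ of our first cluster is the same phenomenon. What is new here is everything after that cluster, since a cofinite semigroup has no upper end at which to reflect.

For $k=1$ the output is a sum-free sequence in the sense of Erdős: no term is a sum of distinct earlier terms. Łuczak and Schoen [10] studied how dense such sequences can be. Bennett [2] analyzed a random greedy process that forbids only $a+b=c$ in a cyclic group. We know of no earlier analysis of the process considered here.

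Our proofs use three classical tools: the Tauberian counting argument of Hardy and Ramanujan [8], the second-moment method for random subset sums of Erdős and Rényi [6], and Pollard's inequality [11].

## 2 ALGORITHM: GREEDY PRICE RECOVERY

### 2.1 Description

For a set $X$ of positive numbers, let $\Sigma(X)$ be the set of finite sums that use each element at most $k$ times. For finite $X$, let $T(X)=k\sum_{b\in X}b$.

- Start with $P=\emptyset$.
- Visit the distinct totals $b$ in increasing order. If $b\notin\Sigma(P)$, *report* $b$ and add it to $P$.
- Output $P$.

On totals in $\{1,\dots,W\}$, this is Algorithm 1 of [7] for any tolerance $0<\delta<1/(kW+1)$.

### 2.2 Scaling and Notation

Multiply all totals by $q=M/W=e^{-L}$, so that their mean spacing is about one. They can then be generated by taking a rate-one Poisson process on $(0,\infty)$ and rounding each point up to the lattice $q\mathbb Z$. Call the resulting infinite set $Y$. The data are $Y\cap(0,M]$. Each decision depends only on smaller totals, so we run the algorithm on all of $Y$ and write $P$ for its output. Then $\hat N=|P\cap(0,M]|$.

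Lattice points are called *positions*, and intervals of positions are written as real intervals. The *mass* of a set of positions is $\mu(X)=q|X|$. Positive positions lie in $Y$ independently, with probability $1-e^{-q}$.

We use two elementary facts about a finite set $X$ of positive positions.

- **Symmetry.** $\Sigma(X)=T(X)-\Sigma(X)$.
- **Extension.** If $\Sigma(X)\supseteq[u,v]$, $b\notin X$ and $0<b\le v-u$, then $\Sigma(X\cup\{b\})\supseteq[u,v+kb]$.

"With high probability" (w.h.p.) refers to $L\to\infty$. A quantity is *negligible* if it is $O(L^{-c})$ for every $c$. The symbol $\varepsilon$ denotes a deterministic negligible quantity that may change from line to line. Constants may depend on $k$.

## 3 MAIN RESULT

### 3.1 Guarantee

**Theorem 1.** *Fix $k\ge1$ and $a>0$. Let $W\to\infty$ with $M\le W^{1-a}$.*

*(a) If $\rho\to\infty$, then $\hat N/(\rho g)\to1$ in probability.*

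*(b) If $\rho\to\rho_0\in(1,\infty)$ and $\rho_0$ is not an integer, then $\hat N/g\to\lfloor\rho_0\rfloor$ in probability.*

Taking $M=W^\alpha$ gives the formula in the abstract, which is largest at $\alpha=1/3$. Theorem 1 follows from a description of the output in the units of Section 2.2.

**Theorem 2.** *Fix $k\ge 1$, let $L\to\infty$, and let $R\ge1$ be an integer with $R=O(L/\ln L)$. There are random intervals $I_0,I_1,\dots$ with centres $m_0,m_1,\dots$, defined independently of $R$, such that w.h.p.:*

1. *$I_0,\dots,I_R$ are disjoint and in increasing order. Uniformly, each has length $(1+o(1))g$ and contains $(1+o(1))g$ reported prices.*
2. *Only $o(Rg)$ other prices are reported in $(0,3m_R]$.*
3. *$\ln m_R=(R+1)\ln g+O(R)$.*

Let $N_{\min}$ be the least size of a set $X$ of observed totals such that $\Sigma(X)$ contains every observed total. This is the smallest list of distinct prices that explains the data exactly, with every product bought alone.

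**Theorem 3.** *Fix $k\ge1$ and $a>0$. If $W\to\infty$ with $2g\le M\le W^{1-a}$, then $N_{\min}/g\to1$ in probability.*

### 3.2 Need for conditions

The bound on repeats is essential, as Table 1 shows. Some lower bound on $\rho$ is also needed: if $\rho\to\rho_0<1$, then by Proposition 5 below every total is reported w.h.p.

The condition $M\le W^{1-a}$ limits the number of reflections to $O(L/\ln L)$. Exact matching makes the symmetry exact. We prove nothing for larger tolerances or for non-uniform or trimmed data. In particular, the results do not decide whether any specific price found in the experiments of [7] is real.

### 3.3 The first cluster

**Lemma 4 (Scanning).** *Examine finitely many positive positions one at a time. Before examining each, decide whether to mark it, using only what has been seen. The marked set $X$ satisfies*

$$\mathbb E|X\cap Y|\le\mathbb E\mu(X),\qquad \mathbb E\big[e^{\mu(X)}\mathbf 1\{X\cap Y=\emptyset\}\big]=1.$$

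*Proof.* A marked position is a total with probability $1-e^{-q}\le q$. Each marked step multiplies the second expression by $e^q$ with probability $e^{-q}$, and by zero otherwise. ∎

**Proposition 5.** *Let $w=L^{5/4}$. There is a random $x$, determined by the Poisson points below $2g$, with the following properties. Put $P_0=P\cap(0,x+w]$, $T_0=T(P_0)$ and $\Sigma_0=\Sigma(P_0)$. Then w.h.p.:*

*(i) $x\sim g$, $|P_0|\sim g$ and $T_0\sim kg^2/2$.*

*(ii) $\mu(\Sigma(Y)\cap[0,x-w])\le\varepsilon$, and no total $b\le x-w$ lies in $\Sigma(Y\cap(0,b))$.*

*(iii) $\Sigma_0\supseteq[x+w,\;T_0-x-w]$.*

*Proof.* W.h.p. the Poisson points below $2g$ round to distinct totals, so we may index sums by points. Fix a position $\ell\sim L^{6/5}$. For a point $\xi_i$, let $y_i$ be its total and $v_i=\lceil\xi_i\rceil$. Call the point *small* if $v_i\le\ell$.

*Step 1: counting.* Let $\Phi(u)$ count the vectors $\mathbf a$, with entries in $\{0,\dots,k\}$ indexed by small points, such that $\mathbf a\cdot v\le u$. Put $Z(\beta)=\sum_{\mathbf a}e^{-\beta\,\mathbf a\cdot v}$. Then $\ln Z(\beta)=\sum_i\varphi(\beta v_i)$, summed over small points, where

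$$\varphi(z)=\ln\frac{1-e^{-(k+1)z}}{1-e^{-z}},\qquad \kappa:=\int_0^\infty\varphi=\frac{\pi^2k}{6(k+1)}.$$

For fixed $s>0$, the variable $\ln Z(s/L)$ has mean $(1+o(1))\kappa L/s$ and variance $O(L)$. So $L^{-1}\ln Z(s/L)\to\kappa/s$ in probability. We claim that for fixed $u>0$,

$$L^{-1}\ln\Phi(uL^2)\to2\sqrt{\kappa u}\quad\text{in probability}.\tag{2}$$

Take $s=\sqrt{\kappa/u}$. The upper bound follows from $\Phi(uL^2)\le e^{suL}Z(s/L)$. For the lower bound, give $\mathbf a$ probability proportional to $e^{-s\,\mathbf a\cdot v/L}$. The log moment generating function of $\mathbf a\cdot v/L$ at $\theta<s$, divided by $L$, tends to $\kappa/(s-\theta)-\kappa/s$. This has derivative $u$ at zero, so Chernoff's bound shows that $\mathbf a\cdot v/L^2$ concentrates at $u$. Hence $\Phi((u+\zeta)L^2)\ge\frac12e^{s(u-\zeta)L}Z(s/L)$ w.h.p. for each fixed $\zeta>0$. This proves (2).

Let $x$ be the least integer with $\Phi(x)\ge1/q$. By (2), $x\sim L^2/(4\kappa)=g$.

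*Step 2: sparsity below $x$.* W.h.p. the $j$th Poisson point is at least $j/2$ for all $j\ge L$. So any set of points with sum at most $2g$ has at most $C_1L$ elements, for a constant $C_1$. Also, w.h.p. at least $4C_1L$ points lie below $5C_1L$.

Take a vector counted by $\Phi(u)$ with $u\le2g$, and change one of its zero entries at these points to one. There are at least $3C_1L$ choices, and each result arises at most $C_1L+1$ times. Thus $\Phi(u+6C_1L)\ge2\Phi(u)$. Since $\Phi(x-1)<1/q$, there is $c>0$ with

$$\Phi(x-u)\le4q^{-1}e^{-cu/L}\qquad(u\ge1).$$

Consider a sum of totals that is at most $x-w$, and let $\sigma$ be the contribution of the points that are not small. The sum has $O(L)$ terms, so its small part satisfies $\mathbf a\cdot v\le x-w/2-\sigma$. Summing over the other part gives

$$\mu(\Sigma(Y)\cap[0,x-w])\le4e^{-cw/(2L)}\prod_{\xi_i\text{ not small}}\ \sum_{j=0}^ke^{-cj\xi_i/L}.$$

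The logarithm of the product has mean $o(1)$, because $\ell\sim L^{6/5}$. This proves the first half of (ii).

Now scan $(0,2g]$ upwards, marking $z$ if $z\in\Sigma(Y\cap(0,z))$, but stop marking before the marked mass exceeds $\varepsilon$. W.h.p. marking does not stop by $x-w$. By Lemma 4, w.h.p. no marked position is a total. This proves (ii), and (i) follows from the law of large numbers.

*Step 3: many distinct sums.* Condition on $v$. The small points are then independent and uniform in their unit cells, so $\mathbb P(\mathbf a\cdot y=\mathbf a'\cdot y)\le q$ for $\mathbf a\ne\mathbf a'$. Choose $n=\lceil1/q\rceil$ vectors counted by $\Phi(x)$. The expected number of ordered pairs with equal sums is at most $2n$, so w.h.p. there are at most $nL$. By Cauchy–Schwarz there are at least $n/L$ distinct sums, all in $[0,x+1]$. Hence the small points generate a set $X$ of sums with $\mu(X)\ge L^{-3}$, contained in a unit subinterval of $[0,x+1]$.

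*Step 4: coarse adjustment.* Let $Y''=Y\cap(2\ell,4\ell]$, so that $T(Y'')\sim6k\ell^2$. W.h.p. every subinterval of $(2\ell,4\ell]$ of length $\ell/10$ contains a total. List each element of $Y''$ exactly $k$ times, in order, and let $n'$ be the length of the list.

By moving one chosen entry at a time, we pass from the smallest sum of $j$ entries to the largest in steps of at most $\ell/10$. For $3\le j\le n'-3$ these extremes differ by more than $4\ell$, so the ranges for $j$ and $j+1$ overlap. Thus every point of $[12\ell,5k\ell^2]$ is within $\ell/10$ of $\Sigma(Y'')$.

*Step 5: exact coverage.* Condition on all points outside $(\ell,2\ell]$ and on the number inside, which w.h.p. is at least $\ell/2$. The totals inside are independent and uniform. Put $r=\lceil\ln^2L\rceil$, and form from them $\lfloor\ell/(4r)\rfloor$ disjoint groups of $r$ pairs each.

Fix $t\in[x+w,5k\ell^2]$. Since $r\ell=o(w)$, Step 4 gives $\sigma\in\Sigma(Y'')$ such that $t-\sigma-X$ lies within $\ell/4$ of the mean of a sum of $r$ such totals. The law of that sum is symmetric and unimodal. It has at most $r\ell/q$ atoms, each at most $q/\ell$. So at least one third of its probability lies more than $\ell/4$ from the mean, and each atom within $\ell/4$ is at least $q/(3r\ell)$.

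In one group, let $U$ count the choices of one total from each pair whose sum lies in $t-\sigma-X$. Of two different choices, each uses a total that the other does not. Therefore, for large $L$,

$$\mathbb EU\ge\frac{2^r\mu(X)}{3r\ell}\ge1,\qquad \mathbb EU^2\le\mathbb EU+4^r\Big(\frac{\mu(X)}\ell\Big)^2\le10r^2(\mathbb EU)^2.$$

So $\mathbb P(U>0)\ge1/(10r^2)$, and all groups fail with probability at most $e^{-\ell/(50r^3)}=o(q/\ell^2)$. By a union bound, w.h.p. $Y'=Y\cap(0,4\ell]$ satisfies $\Sigma(Y')\supseteq[x+w,5k\ell^2]$.

Since $T(Y')\sim8k\ell^2$, symmetry gives $\Sigma(Y')\supseteq[x+w,T(Y')-x-w]$. By (ii), $Y'\subseteq P_0$. As $g=o(\ell^2)$, extension by the other elements of $P_0$ proves (iii). ∎

### 3.4 Where the holes are

From now until Section 3.7, condition on Poisson points below $2g$ for which Proposition 5 holds. Let $I_0=[-3w,x+w]$, with centre $m_0$ and length $h=x+4w\sim g$. For $n\ge1$, *round $n$* consists of the positions in $(3m_{n-1},3m_n]$, where recursively

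$$I_n=T_{n-1}-I_{n-1},\qquad m_n=T_{n-1}-m_{n-1},$$

$$P_n=P\cap(0,3m_n],\qquad T_n=T(P_n),\qquad \Sigma_n=\Sigma(P_n).$$

The $n$th cluster is $B_n=P\cap I_n$. Let $\Sigma_n^-$ and $\Sigma_n^+$ be the sets of sums available when the algorithm enters and leaves $I_n$, respectively. Put $H_0=I_0\setminus\Sigma_0$, and for $n\ge1$ put

$$G_n=I_n\setminus\Sigma_n^-,\qquad H_n=I_n\setminus\Sigma_n^+,\qquad K_n=(m_n+h/2,\;3m_n]\setminus\Sigma_n^+.$$

Call round $n$ *regular* if:

- $g/2\le|B_n|\le2g$ and $\mu(H_n)\ge h/2$;
- both end segments of $I_n$ of length $h/100$ contain at least three elements of $B_n$;
- in the case $n=1$, also $\min B_1\le T_0-x+2w$.

A round is *reached* if all earlier rounds are regular. We have $m_1\sim kg\,m_0$. In a reached regular round, $T_n\ge(g/2)(m_n-h)$, so

$$m_{n+1}\ge gm_n/4.\tag{3}$$

A *hole* of $\Sigma_n$ is a position in $[0,T_n]\setminus\Sigma_n$. Call the $I_n$ *wide windows* and the intervals $J(c)=[c-h/10,c+h/10]$ *narrow windows*. Set $Z_0=I_0$ and

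$$Z_n=I_n\cup\bigcup_{1\le j<n}J(m_n-m_j)\cup\bigcup_{1\le j\le n}J(m_n+m_j).$$

**Lemma 6.** *Suppose that rounds $1,\dots,n$ are regular. Every hole of $\Sigma_n$ lies in $Z_0\cup\dots\cup Z_n$ or in its reflection under $z\mapsto T_n-z$. If $n\ge1$, then also $K_n\subseteq\bigcup_{1\le j\le n}J(m_n+m_j)$.*

*Proof.* By (3), the windows in the statement, including the reflected ones, are at least $10h$ apart. The case $n=0$ is Proposition 5(iii).

Let $n\ge1$ and assume the result for $n-1$. The map $z\mapsto T_{n-1}-z$ sends $J(m_{n-1}\pm m_j)$ to $J(m_n\mp m_j)$. So the holes of $\Sigma_{n-1}$ to the left of $I_n$ lie in $Z_0,\dots,Z_{n-1}$ or in $J(m_n-m_j)$ with $1\le j<n$. Call these the *left windows*. This handles positions up to the right end of $I_n$. Three ranges remain outside $J(2m_n)$.

*The range $m_n+h/2<t<2m_n-h/10$.* Suppose that $t\notin\Sigma_n^+$. Let $b=\min B_n$ and $b'=\max B_n$. Neither $t-b'$ nor $t-b$ is in $\Sigma_{n-1}$. The first is positive and left of $I_n$, so it lies in a left window. The second is between $0.98h$ and $h$ further right, so it lies in the same window. That window must be wide, say $I_j$, and then $|t-m_n-m_j|\le h/100$.

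We must exclude $j=0$. For $n\ge2$, such a $t$ lies outside $I_n$ but within $h/100$ of it, so $t\in\Sigma_{n-1}$ by induction. For $n=1$, regularity gives $t-b>x+w$, so $t-b\notin I_0$. Both are contradictions.

*The range $2m_n+h/10\le t\le3m_n+h/10$.* Let $\sigma$ be the sum of the two smallest elements of $B_n$, and $\sigma'$ the sum of the two largest. Then $t-\sigma>h$, the position $t-\sigma'$ is left of $I_n$, and $h<\sigma'-\sigma\le2h$. If $t-\sigma'\notin\Sigma_{n-1}$, it is negative or lies in a left window. In either case $t-\sigma$ is to the right of a left window and within $2h$ of it, so $t-\sigma\in\Sigma_{n-1}$. Thus $P_{n-1}$ and these four prices generate the whole range.

*The remaining range.* We have just covered an interval of length $m_n$. Apply extension to the third smallest element of $B_n$, which is at most $m_n$. Then apply it to the rest of $B_n$, and then to the rest of $P_n$. Since $T_{n-1}\le2m_n$, the covered interval now reaches $T_n-O(m_n)>T_n/2$. Symmetry completes the proof. ∎

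### 3.5 The echo does not fade

Let $R=O(L/\ln L)$. In a reached round, symmetry gives

$$H_n\subseteq G_n\subseteq T_{n-1}-H_{n-1}.\tag{4}$$

The uncovered set therefore loses mass in two ways:

$$d_n=\mu(H_{n-1})-\mu(G_n),\qquad e_n=\mu(G_n)-\mu(H_n).$$

The loss $d_n$ is caused by *stray* prices, reported in round $n$ before $I_n$. In particular $d_1=0$. The loss $e_n$ is caused by the cluster itself. Set $d_n=e_n=0$ if round $n$ is not reached. Redefine $K_n=\emptyset$ unless round $n$ is reached and regular. Let $\mathcal F_n$ be the history on entering $I_n$.

**Lemma 7.** *We have $\sum_{n\le R}\mathbb Ee_n\le11w$. Given $\mathcal F_n$ in a reached round, the following hold except with negligible probability:*

- *every total in $G_n$ outside the rightmost $5w$ of $I_n$ is reported;*
- *$|B_n|=\mu(G_n)+O(w)$;*
- *the round is regular, provided that $\mu(G_n)\ge0.995h$.*

*Proof.* A position in $G_n\setminus H_n$ has the form $b+s$ with $b\in B_n$ and $s\in\Sigma_0$. Outside the rightmost $5w$ of $I_n$, this forces $s\le x-w$. By Proposition 5(ii), such positions have mass at most $\varepsilon|Y\cap I_n|$.

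Identify each $I_n$ with $I_0$ through the successive reflections. By (4), the sets $G_n\setminus H_n$ become disjoint. The rightmost $5w$ of $I_n$ always becomes one of two fixed end segments. This proves the bound on $\sum\mathbb Ee_n$.

Next, scan $I_n$ upwards and mark the positions $b+s$, where $b\in B_n$ has already been found and $s\in\Sigma_0\cap(0,x-w]$. Lemma 4 gives the first assertion in the list.

The other two follow from Chernoff's bound, since $B_n\subseteq G_n\cap Y$ and $G_n$ is determined by $\mathcal F_n$. For the extra condition at $n=1$, note that $G_1=T_0-H_0$ contains all but negligible mass of $[T_0-x+w,\,T_0-x+2w]$. ∎

The losses $d_n$ are harder to bound, because they feed back. A smaller cluster leaves more holes in the narrow windows. Their reflections admit more stray prices, which shrink the next cluster. The next two lemmas control this feedback.

We use Pollard's inequality [11]. Let $A,B$ be finite sets of integers, let $r(t)=|A\cap(t-B)|$, and let $s$ be an integer with $1\le s\le\min(|A|,|B|)$. Then

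$$\sum_t\min(r(t),s)\ge s(|A|+|B|-s).$$

This is Pollard's theorem modulo a sufficiently large prime. From now on, put $\Lambda=(\ln L)^{3/2}$, so that $e^{-\Lambda/4}$ is negligible.

**Lemma 8.** *Let $A,B$ be finite sets of positions with $\mu(B)\ge h/2$ and $d:=\mu(B)-\mu(A)\ge0$. Let $0<\tau\le1$. In any narrow window, the positions $t$ with $\mu(A\setminus(t-B))\le\Lambda$ have mass at most $(1+\tau)d+6\Lambda/\tau$.*

*Proof.* Choose a position $u\in[2\Lambda/\tau,3\Lambda/\tau]$. If $\mu(A)\le u$, the stated bound exceeds the mass of the window. Otherwise apply Pollard's inequality with $s=|A|-u/q$. Since $\sum_tr(t)=|A||B|$, it gives $\sum_t(r(t)-s)_+\le(|A|-s)(|B|-s)$. In terms of mass,

$$\int\big(u-\mu(A\setminus(t-B))\big)_+\,d\mu(t)\le u(d+u).$$

The mass in question is therefore at most $u(d+u)/(u-\Lambda)\le(1+\tau)(d+u)$. ∎

Write $D_n=\mathbb Ed_n$ and $F_n=\mathbb E\mu(K_n)$, with $F_0=F_{-1}=0$.

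**Lemma 9.** *For $n\ge1$, $1/2\le V\le1$ and $0<\tau\le1$,*

$$D_{n+1}+VF_n\le e^{V-1}\big(F_{n-2}+(1+\tau)D_n\big)+\gamma_n,$$

*where $0\le\gamma_n=O(\Lambda^2\,\mathbb Ee_n+\Lambda/\tau+\Lambda^2)$, uniformly in $n$, $V$ and $\tau$.*

*Proof.* Define

$$\lambda(t)=\mu\{z\in H_n:t-z\in\Sigma_n^+\}.$$

This quantity bounds the damage that a hole at $t$ can cause. It also controls the chance that $t$ remains a hole.

*Damage.* Suppose that round $n$ is reached and regular, that $z\in H_n$, and that $T_n-z\notin G_{n+1}$. Then $T_n-z=c+s$, where $c$ is a stray price of round $n+1$ and $s\in\Sigma(P)$. Since $c$ is a hole of $\Sigma_n$, symmetry and Lemma 6 give $t:=T_n-c\in K_n$. Moreover $t-z=s\le m_n+h$. No price is reported between the right end of $I_n$ and $m_n+h$, so $s\in\Sigma_n^+$. Hence

$$d_{n+1}\le\sum_{t\in K_n}\mathbf 1\{T_n-t\in Y\}\,\lambda(t).$$

The positions $T_n-t$ are unexamined at the end of round $n$, so

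$$D_{n+1}+VF_n\le\mathbb E\int_{K_n}(\lambda(t)+V)\,d\mu(t).\tag{5}$$

*Survival.* For the rest of the proof, condition on $\mathcal F_n$ in a reached round. Define $\lambda^-$ as $\lambda$, with $\Sigma_n^-$ in place of $\Sigma_n^+$. Fix $t$ and scan $I_n$ upwards. Mark $z$ if $z\notin\Sigma(P\cap(0,z))$ and $t-z\in\Sigma_n^-$. The marked mass is at least $\lambda^-(t)$. A total at a marked position is reported and puts $t$ in $\Sigma_n^+$. By Lemma 4,

$$\mathbb E\big[\mathbf 1\{t\in K_n\}\,e^{\lambda^-(t)}\big]\le1.\tag{6}$$

For $t\in J(m_n+m_j)$ with $j<n$, the set $t-I_n$ lies left of $I_n$, so $\lambda(t)=\lambda^-(t)$. As $u\le e^{u-1}$ for all real $u$, these $t$ satisfy

$$\mathbb E\big[\mathbf 1\{t\in K_n\}(\lambda(t)+V)\big]\le e^{V-1}.\tag{7}$$

We now split the integral in (5) among the windows $J(m_n+m_j)$.

*Case $j\le n-2$.* If $t\in K_n\cap J(m_n+m_j)$, then $t\notin\Sigma_{n-1}$. So $T_{n-1}-t$ is outside $\Sigma_{n-1}$, and hence outside $\Sigma_{n-2}$. Reflecting again, $t-T_{n-1}+T_{n-2}$ is a hole of $\Sigma_{n-2}$ in $J(m_{n-2}+m_j)$. Thus all these $t$ lie in one translate of $K_{n-2}$, determined by $\mathcal F_n$. By (7), together they contribute at most $e^{V-1}\mu(K_{n-2})$.

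*Case $j=n-1\ge1$.* Here $t-I_n$ lies within $0.6h$ of $m_{n-1}$, so Lemma 6 gives

$$\lambda(t)=\mu\big(H_n\setminus(t-H_{n-1})\big).$$

Let $f(t)=\mathbb P(\lambda(t)\le\Lambda)$ and $\nu=\lceil4\Lambda^2\rceil$. By (6), the event that $t\in K_n$ and $\lambda(t)>\Lambda$ has negligible probability. Also $\lambda(t)\le h+1$. Hence the left side of (7) is at most

$$\min\big(e^{V-1},(\Lambda+1)f(t)\big)+\varepsilon\ \le\ e^{V-1}\min\big(1,4\Lambda f(t)\big)+\varepsilon\ \le\ e^{V-1}\big(1-(1-f(t))^\nu\big)+\varepsilon.$$

The last step holds because $1-(1-f)^\nu$ is increasing and concave, vanishes at zero, and is at least $1-e^{-\Lambda}$ at $f=1/(4\Lambda)$.

Run the algorithm through $I_n$ independently $\nu$ times, and let $A$ be the intersection of the resulting sets $H_n$. With probability $1-(1-f(t))^\nu$, some run has $\lambda(t)\le\Lambda$. In that event $\mu(A\setminus(t-H_{n-1}))\le\Lambda$. Furthermore,

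$$\mathbb E\big[\mu(H_{n-1})-\mu(A)\big]\le d_n+\nu\,\mathbb Ee_n.$$

Integrating over $t$ and applying Lemma 8, this window contributes at most

$$e^{V-1}(1+\tau)(d_n+\nu\,\mathbb Ee_n)+6\Lambda/\tau+\varepsilon.$$

*Case $j=n$.* Fix $t\in J(2m_n)$. We claim that, here too, the event that $t\in K_n$ and $\lambda(t)>\Lambda$ has negligible probability. By (6), we may assume that $\lambda^-(t)\le\Lambda/4$.

Every other $z$ counted by $\lambda(t)$ satisfies $t=z+b+s$ with $b\in B_n$, $b\ne z$, and $s\in\Sigma_0\cap[0,1.1h]$. Those with $s\le x-w$ have negligible mass in a regular round. For the rest, both $z$ and $b$ lie in $G'=G_n\cap(0,m_n]$. By Lemma 7, we may assume that every total in $G'$ is reported.

Scan $G'$ upwards, marking $z$ if $t-z-b\in\Sigma_0$ for a total $b$ found earlier in this scan. Separately, do the same downwards. Each remaining $z$ is marked in one of the two scans. If $t\in K_n$, no marked position is a total. By Lemma 4, we may therefore assume that each scan marks mass at most $\Lambda/4$. This proves the claim.

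In a regular round, Lemma 6 gives $\lambda(t)=\mu(H_n\setminus(t-H_n))$ on $J(2m_n)$. By Lemma 8 with $\tau=1$, this window contributes at most $6\Lambda(\Lambda+1)+\varepsilon$.

Adding the three cases and averaging over $\mathcal F_n$ proves the lemma. ∎

### 3.6 Proof of Theorem 2

Apply Lemma 9 with $\tau=1/(6\sqrt R)$ and $V=1-3\tau$. Then

$$e^{V-1}(1+\tau)\le1-\tau,\qquad e^{V-1}\le(1+9\tau^2)V.$$

Hence $\Psi_n=D_{n+1}+V(F_n+F_{n-1})$ satisfies $\Psi_0=0$ and

$$\Psi_n\le(1+9\tau^2)\Psi_{n-1}-\tau D_n+\gamma_n.$$

Since $(1+9\tau^2)^R\le2$, iteration and Lemma 7 give, for all $n\le R$,

$$\Psi_n+\tau\sum_{i\le n}D_i\le2\sum_{i\le R}\gamma_i=O\big(\Lambda^2w+R^{3/2}\Lambda+R\Lambda^2\big)=O(L^{3/2}).$$

Therefore

$$\sum_{n\le R}D_n=O\big(L^2/\sqrt{\ln L}\big)=o(g),\qquad \max_{n\le R}F_n=O(L^{3/2})=o(g).\tag{8}$$

By (8), Lemma 7 and Markov's inequality, w.h.p. $\sum_{n\le R}(d_n+e_n)=o(g)$. Proposition 5 gives $\mu(H_0)\sim h$, so every reached round $n\le R$ has $\mu(G_n)\sim h$, uniformly. By Lemma 7 and a union bound, w.h.p. all $R$ rounds are regular and $|B_n|\sim g$ uniformly. This proves part 1.

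A price reported in round $n$ to the right of $I_n$ lies in $K_n$. One reported to the left lies in $T_{n-1}-K_{n-1}$, and there are none of these when $n=1$. Both sets are determined before their positions are examined. The expected number of totals in all these sets is therefore at most $2\sum_{n\le R}F_n=o(Rg)$. This proves part 2.

Finally, $m_1\asymp g^2$, and for $1\le n<R$,

$$g/4\le m_{n+1}/m_n\le4k\,|P_n\setminus P_{n-1}|.$$

By parts 1 and 2, the sizes $|P_n\setminus P_{n-1}|$ sum to at most $2Rg$. The inequality of arithmetic and geometric means now gives part 3. ∎

### 3.7 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* The assumption $M\le W^{1-a}$ gives $L\to\infty$ and $\rho=O(L/\ln L)$. By definition $M=L^{2\rho}$. Theorem 2 gives, w.h.p.,

$$m_R=L^{(2+o(1))(R+1)},\qquad |P_R|\sim(R+1)g.$$

For (a), fix $\zeta\in(0,1)$ and take $R_\pm=\lfloor(1\pm\zeta)\rho\rfloor$. W.h.p. $3m_{R_-}\le M\le3m_{R_+}$, so $|P_{R_-}|\le\hat N\le|P_{R_+}|$. Let $\zeta\to0$.

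For (b), take $R=\lfloor\rho_0\rfloor$. W.h.p. the windows $I_0,\dots,I_{R-1}$ lie below $M$ and $I_R$ lies above it. Thus $\hat N=(R+o(1))g$. ∎

*Proof of Theorem 3.* By Proposition 5(ii), every admissible set contains all totals up to $x-w$. This gives the lower bound.

For the upper bound, start with $P_0$, which explains every total up to $x+w$. W.h.p. each dyadic interval $(2^i,2^{i+1}]\subseteq(2g,M]$ contains two totals. Add two from each such interval, in increasing order.

By Proposition 5(iii) and extension, the covered interval starting at $x+w$ has length at least $2^{i+1}$ before step $i$ and at least $2^{i+2}$ after it. At the end it reaches $M$. If there is no such dyadic interval, it reached $M$ from the start. Hence $N_{\min}\le|P_0|+2\log_2M\sim g$. ∎

## 4 CONCLUSION

For fixed $k$, exact matching and uniformly random totals, in the ranges of Theorem 1, we determined how many products greedy price recovery reports and where it places them. The output looks structured: it consists of tight groups of prices at widely separated levels, as a tiered catalogue might. All groups after the first come from the greedy rule and the symmetry of subset sums. It remains open whether the same asymptotics hold for tolerances large enough to allow inexact matches, and how long the echo persists beyond order $L/\ln L$ rounds.
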